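# Sharp Bounds on the Number of Runs of WilsonReject with I.I.D. Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

WilsonReject (Stanojević, 2022) samples a dependency tree by drawing spanning trees until one has a single ROOT edge. For $n$ words and i.i.d. edge weights, its expected number of runs was estimated to be $(1+1/n)^{n-1}<e$. The estimate rests on an approximation that was checked by simulation.

We prove that this estimate is a *lower* bound for every $n\ge2$ and every distribution of positive i.i.d. weights, and that only constant weights attain it. Yet constant weights also have the *lowest* average acceptance probability. The expected number of runs tends to $e$ for the families of distributions that were simulated, but it can be infinite even for bounded weights. For Gaussian log-weights with standard deviation $\beta\sqrt{2\ln n}$ there is a sharp threshold: the expectation tends to $e$ for fixed $\beta<1$, and is $\exp(n^{\min\{1,(\beta-1)^2\}+o(1)})$ for fixed $\beta>1$.

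## 1 Introduction

A graph-based dependency parser gives a weight to each possible edge, and so defines a distribution over directed spanning trees. Most treebanks allow only trees in which ROOT has one dependent. Zmigrod et al. (2021) raised the problem of sampling under this constraint, and Stanojević (2022) gave two unbiased solutions built on the algorithm of Wilson (1996). The simpler one, WilsonReject, discards every tree that violates the constraint.

Its efficiency depends on how many trees are discarded. Stanojević studies this for i.i.d. weights, which model a parser at the start of training, and concludes that fewer than three runs are needed on average. One step of the argument approximates the expectation of a ratio of dependent random variables by 1. This leaves open how large the error can be, and whether some way of drawing the weights does better than the estimate.

We answer both questions for positive i.i.d. weights. Our contributions are:

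1. a proof that no distribution does better than the estimate, at any sentence length (Theorem 1, the main result);
2. a proof that no distribution has a lower average acceptance probability than the estimate suggests (Theorem 3);
3. quantitative bounds (Theorems 2 and 4), which confirm the estimate asymptotically for common distributions, give examples where the true value is infinite, and locate the threshold for Gaussian log-weights (Theorem 5).

## 2 Distributions over Dependency Trees with Random Weights

The words are $1,\dots,n$ with $n\ge2$, and ROOT is node $0$. Each edge $u\to v$ into a word $v\ne u$ has a weight $w_{uv}>0$. We call $\ln w_{uv}$ its *score*. The $n$ weights entering $v$ form the *column* of $v$.

A **spanning tree** $t$ gives every word one head and has no cycles. Its weight $\phi(t)$ is the product of its edge weights. The dependents of ROOT are its *top words*. Deleting ROOT leaves one *component* for each top word $v$, and $s_v(t)$ is the number of words in it.

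The **partition function** $Z_k$ is the total weight of the set $T_k$ of spanning trees with $k$ top words. The dependency trees are $T_1$. We write $Z_D=Z_1$ and $Z_T=\sum_k Z_k$.

Weights are **i.i.d.** if all of them are independent copies of one positive random variable $w$.

Weights are **exchangeable** if the columns are independent copies of one random vector in $(0,\infty)^n$ whose distribution is invariant under permutations of its entries. This includes i.i.d. weights.

Weights are **flat** if, almost surely, the entries within each column are equal. For i.i.d. weights this means that $w$ is constant.

Every tree uses one entry from each column, so rescaling a column changes no ratio of partition functions.

## 3 Previous Work on Random Weights

### 3.1 WilsonReject Sampler

Wilson's algorithm returns $t$ with probability $\phi(t)/Z_T$. On a given graph, WilsonReject therefore accepts each run with probability $1/R$ and needs $R$ runs on average, where
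$$R=Z_T/Z_D .$$
For flat weights, the formula of Cayley (1889) gives $R=e_n$, where
$$e_n=(1+1/n)^{n-1}<e .$$

Stanojević (2022, §4.3.1) writes $\mathbb E[R]$ as $e_n$ times the expected ratio of the average spanning tree weight to the average dependency tree weight. That expectation is then approximated by 1, supported by simulations with uniform, exponential and truncated normal weights. Dobre (2024) adapts WilsonReject to sampling without replacement and tests it on random weights. We know of no earlier rigorous analysis of $\mathbb E[R]$ for weights that are not flat.

Related work in probability concerns other quantities. Makowiec et al. (2024) study the diameter of undirected spanning trees with random weights. Bagchi and Ray (2026) find the local limit of the minimum directed spanning tree. Fita Sanmartín et al. (2024) compute the mean and variance of a node's degree for fixed weights.

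### 3.2 Counting by Grafting

We use two known counting facts. The first is the double counting argument of Pitman (1999). A *graft* of $t\in T_{k+1}$ replaces an edge $0\to v$ by $u\to v$, where $u$ is a word outside the component of $v$. There are $\sum_v(n-s_v(t))=kn$ grafts of $t$. Each $t'\in T_k$ arises in $n-k$ ways, one for each of its edges between words. So for every function $a$,
$$\sum_{t\in T_{k+1}}\ \sum_{t'\text{ graft of }t}a(t')=(n-k)\sum_{t'\in T_k}a(t').\tag{1}$$
Taking $a=1$ gives
$$N_k:=\frac{|T_k|}{|T_1|}=\binom{n-1}{k-1}n^{1-k},\qquad \sum_{k=1}^nN_k=e_n .$$

The second fact is the **weighted Cayley formula** (see Pitman, 1999). Let $t\in T_{j+1}$ and fix a top word $v$. There are exactly $s_v(t)\,n^{j-1}$ ways to give the other $j$ top words new heads so that the result is a dependency tree.

## 4 Lower Bounds on the Expected Number of Runs

In §4.1 we state the main result. Its proof takes three steps, given in §4.2–4.4. In §4.5 we reuse the first step to get a bound that grows with the spread of the weights.

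### 4.1 The Estimate is a Lower Bound

Consider two words, with each column equal to $(1,L)$ or $(L,1)$ with equal probability. Then
$$R=1+\frac{w_{01}w_{02}}{w_{01}w_{12}+w_{02}w_{21}},\qquad
\mathbb E[R]=1+\frac{q+1/q}{4},\quad\text{where } q=\frac{L+1/L}{2}.$$
This equals $e_2=3/2$ at $L=1$ and is larger for every other $L$. The same happens in general.

**Theorem 1.** *For exchangeable weights and every $n\ge2$,*
$$\mathbb E[R]\ \ge\ (1+1/n)^{n-1},$$
*with equality if and only if the weights are flat.*

Jensen's bound $\mathbb E[R]\ge1/\mathbb E[1/R]$ cannot prove this. Theorem 3 will show that its right side is *below* $e_n$ unless the weights are flat.

We use the following notation. Let $A_k=\mathbb E[Z_k/Z_1]$, so that $A_1=1$ and $\mathbb E[R]=\sum_kA_k$. Let
$$\rho_v=\frac{w_{0v}}{\sum_{u\ne0,v}w_{uv}},\qquad x_v=(n-1)\rho_v .$$
The $x_v$ are i.i.d. For $1\le j\le n$, let $X$ and $\bar x$ be the product and the mean of $j$ of them, and put
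$$g_j(b)=\mathbb E\left[\frac{X}{b+\bar x}\right],\qquad \gamma_j=\binom nj n^{-j},\qquad b_j=\frac{n-j}{j}.$$
Expectations of non-negative variables are allowed to be infinite. Note that
$$N_j=\gamma_j\,j,\qquad N_{j+1}=\gamma_j\,b_j\,j/n.\tag{2}$$

### 4.2 Step 1: Flattening Columns

Averaging $j$ columns reduces the rest of the graph to a single random number. We will not need its distribution, because the same number controls two consecutive terms.

**Lemma 1.** *For each $1\le j\le n$ there is a random variable $B$, positive if $j<n$ and zero if $j=n$, such that*
$$A_j\ge\gamma_j\,n\,\mathbb E[g_j(B)],\qquad\text{and for }j<n,\qquad A_{j+1}\ge\gamma_j\,\mathbb E[B\,g_j(B)].$$

*Proof.* Fix a set $S$ of $j$ words. Let $\phi_S(t)$ be the product of the weights of the edges of $t$ that enter words outside $S$. Let $T(S)$ be the set of trees whose top words are exactly $S$. Define
$$f_S=\sum_{t\in T(S)}\phi_S(t),\qquad \theta_v=\frac1{nf_S}\sum_{t\in T(S)}\phi_S(t)s_v(t)\quad(v\in S),$$
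$$B_S=\frac1{f_S}\sum_{u\notin S}\ \sum_{t\in T(S\cup\{u\})}\phi_S(t)s_u(t),$$
where $u$ ranges over words. These quantities depend only on columns outside $S$. Component sizes add up to $n$, so $\sum_{v\in S}\theta_v=1$ and
$$Z_j=\sum_{|S|=j}f_S\prod_{v\in S}w_{0v},\qquad
nZ_{j+1}=\sum_{|S|=j}f_SB_S\prod_{v\in S}w_{0v}.\tag{3}$$

Consider the term of $S$ in either sum, divided by $Z_1$. Without changing it, rescale each column $v\in S$ so that its $n-1$ entries from words add up to $n-1$. Its ROOT entry is then $x_v$.

Condition on the columns outside $S$ and on $(x_v)_{v\in S}$. The columns in $S$ remain independent, and by exchangeability each of their entries from words has conditional mean 1. Since $Z_1$ is linear in each column, its conditional mean is obtained by setting those entries to 1.

To compute this mean, group the dependency trees by the tree $t$ obtained when all words of $S$ are reattached to ROOT. The weighted Cayley formula gives the group sizes:

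- If the original top word is $u\notin S$, then $t\in T(S\cup\{u\})$. It comes from $s_u(t)n^{j-1}$ such trees, each of weight $\phi_S(t)$.
- If the original top word is $v\in S$, then $t\in T(S)$. It comes from $s_v(t)n^{j-2}$ such trees, each of weight $x_v\phi_S(t)$.

The conditional mean of $Z_1$ is therefore $f_S\,n^{j-1}(B_S+\sum_v\theta_vx_v)$. With $X=\prod_{v\in S}x_v$, Jensen's inequality gives
$$\mathbb E\left[\frac{f_SX}{Z_1}\,\Big|\,\text{columns outside }S\right]\ge n^{1-j}\,\mathbb E_x\left[\frac{X}{B_S+\sum_v\theta_vx_v}\right]\ge n^{1-j}g_j(B_S).$$
Here $\mathbb E_x$ is the expectation over $(x_v)_{v\in S}$. For the second inequality, average over all permutations of these variables and use Jensen's inequality again.

The distribution of $B_S$ is the same for all $\binom nj$ sets $S$. Substituting into (3) proves both bounds. ∎

### 4.3 Step 2: Using the Symmetry of ROOT

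The next lemma uses the fact that the ROOT entry is distributed like every other entry of its column.

**Lemma 2.** *We have $g_1(b_1)=1/n$. For $2\le j\le n$ and $0\le b\le b_j$,*
$$g_j(b)\ge\frac jn\left(1+\frac{j(b_j-b)}{n}\right).$$
*Moreover, $g_n(0)>1$ unless the weights are flat.*

*Proof.* The variable $x_1/(n-1+x_1)$ is the share of the ROOT entry in its column. By exchangeability its mean is $1/n$, which is the first claim.

Put $\psi(\lambda)=\mathbb E[x_1e^{-\lambda x_1}]$. Using $1/y=\int_0^\infty e^{-\lambda y}d\lambda$ and independence,
$$g_j(b)=j\int_0^\infty\big(e^{-\lambda b}\psi(\lambda)\big)^jd\lambda,\qquad
\frac1n=\int_0^\infty\big(e^{-\lambda b}\psi(\lambda)\big)\,e^{-\lambda(n-1-b)}d\lambda .$$
Here $n-1-b=n(j-1)/j+(b_j-b)>0$. Apply Hölder's inequality with exponents $j$ and $j/(j-1)$ to the second integral:
$$\frac1{n^j}\le\frac{g_j(b)}{j}\left(\frac{j-1}{j(n-1-b)}\right)^{j-1}.$$
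Rearranging and using Bernoulli's inequality gives
$$g_j(b)\ge\frac jn\left(1+\frac{j(b_j-b)}{n(j-1)}\right)^{j-1}\ge\frac jn\left(1+\frac{j(b_j-b)}n\right).$$

If $g_n(0)=1$, then Hölder's inequality is tight for $j=n$ and $b=0$, so $\psi(\lambda)$ is proportional to $e^{-\lambda}$. By uniqueness of Laplace transforms, $x_1=1$ almost surely. The ROOT entry then equals the mean of its column. By exchangeability so does every other entry, and the weights are flat. ∎

### 4.4 Step 3: Pairing Consecutive Terms

Let $\Delta_k=A_k-N_k$. We show that any negative $\Delta_k$ is outweighed by the term before it.

**Lemma 3.** *Suppose $\mathbb E[R]<\infty$. For each $1\le j<n$ there is $\kappa_j>0$ with*
$$\Delta_{j+1}+\kappa_j\Delta_j\ge0 .$$
*For $j\ge2$ we can take $\kappa_j\le1$.*

*Proof.* Write $g=g_j$. It suffices to find $d>0$, with $d\le n$ if $j\ge2$, such that
$$(b+d)\,g(b)\ge(b_j+d)\,j/n\qquad\text{for all }b>0.\tag{4}$$
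Indeed, Lemma 1 and (2) then give
$$A_{j+1}+\tfrac dnA_j\ge\gamma_j\,\mathbb E[(B+d)g(B)]\ge N_{j+1}+\tfrac dnN_j,$$
and we take $\kappa_j=d/n$.

Since $A_j<\infty$, Lemma 1 shows that $g$ is finite at some positive point. It is then finite at all positive points, because $(b+y)/(b'+y)$ is bounded in $y>0$. So we can define
$$c=\frac{\mathbb E[X\bar x/(b_j+\bar x)^2]}{\mathbb E[X/(b_j+\bar x)^2]}\in(0,\infty).$$
For $b,y>0$, direct calculation gives
$$\frac{b+c}{b+y}-\frac{b_j+c}{b_j+y}=\frac{y-c}{(b_j+y)^2}\,Q(y),\qquad Q(y)=(b-b_j)-\frac{(b-b_j)^2}{b+y}.$$
The function $Q$ is non-decreasing, so $(y-c)Q(y)\ge(y-c)Q(c)$. Set $y=\bar x$, multiply by $X$ and take expectations. By the choice of $c$, the resulting lower bound is zero. Hence
$$(b+c)\,g(b)\ge(b_j+c)\,g(b_j)\qquad\text{for all }b>0.\tag{5}$$
Lemma 2 gives $g(b_j)\ge j/n$. So $d=c$ works if $j=1$ or $c\le n$.

In the remaining case $j\ge2$ and $c>n$, and we take $d=n$. For $b\ge b_j$ we have $(c-n)g(b)\le(c-n)g(b_j)$. Subtracting this from (5) gives (4). For $b<b_j$, Lemma 2 and $(b+n)j/n\ge1$ give
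$$(b+n)\,g(b)\ge\frac jn\big((b+n)+(b_j-b)\big),$$
which is (4) again. ∎

*Proof of Theorem 1.* We may assume $\mathbb E[R]<\infty$. Since $\Delta_1=0$, Lemma 3 gives $\Delta_2\ge0$. Lemma 1 and (2) give $A_n\ge N_n\,g_n(0)$. By Lemma 2, $\Delta_n\ge0$, strictly unless the weights are flat.

If $\Delta_k<0$, then $3\le k<n$, and Lemma 3 gives $\Delta_{k-1}\ge-\Delta_k>0$. The pairs $\{k-1,k\}$ with $\Delta_k<0$ are therefore disjoint. Each has a non-negative sum, and none contains $n$. All unpaired terms are non-negative, so
$$\mathbb E[R]-e_n=\sum_k\Delta_k\ge\Delta_n .$$
Finally, flat weights give $R=e_n$. ∎

### 4.5 A Lower Bound for Uneven Weights

**Theorem 2.** *For exchangeable weights and any $y\ge1$, let $\mu_y=\mathbb E[\min(\rho_1,y)]$. Then*
$$\mathbb E[R]\ge\frac1{2y}\left(1+\frac{\mu_y}2\right)^n .$$

*Proof.* Put $A_{n+1}=0$. For $1\le j\le n$, Lemma 1 gives $A_j+A_{j+1}\ge\gamma_j\mathbb E[(B+n)g_j(B)]$.

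Let $\rho^*=\max_{v\le j}\rho_v$. Since $\bar x\le n\rho^*$, for every $b\ge0$ we have
$$X\,\frac{b+n}{b+\bar x}\ \ge\ X\min(1,1/\rho^*)\ \ge\ \frac{(n-1)^j}{y}\prod_{v\le j}\min(\rho_v,y).$$
The last step uses $\min(\rho^*,1)\ge\min(\rho^*,y)/y$. Independence and $(n-1)/n\ge1/2$ now give
$$A_j+A_{j+1}\ge\frac1y\binom nj\left(\frac{\mu_y}{2}\right)^j.$$
Sum over $j$ and add $A_1\ge1/y$. The left sides add up to $2\,\mathbb E[R]$. ∎

## 5 Guarantees for WilsonReject

### 5.1 Average Acceptance Probability

In the example of §4.1, $\mathbb E[1/R]$ is $2/3$ at $L=1$ and tends to $3/4$ as $L\to\infty$. So uneven weights make the first run more likely to succeed, even though they raise the expected number of runs. This also holds in general.

**Theorem 3.** *For exchangeable weights, let $P_k=\mathbb E[Z_k/Z_T]$. Then $P_k/N_k$ is non-increasing in $k$, and*
$$\mathbb E[1/R]\ \ge\ 1/e_n\ >\ 1/e .$$
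*We have $\mathbb E[1/R]=1/e_n$ if and only if the weights are flat.*

*Proof.* Let $a(t)=\mathbb E[\phi(t)/Z_T]$. Let $t'$ be the graft of $t$ that replaces $0\to v$ by $u\to v$, and let $\phi_0$ be the weight of their common edges.

Write $Z_T=\sum_hC_hw_{hv}$. Here $C_h$ is the total weight of the choices of heads for the other words that form a spanning tree together with $h\to v$. Reattaching $v$ to ROOT never creates a cycle, so every choice counted in $C_u$ is counted in $C_0$. The choice in which all other words depend on $v$ is counted in $C_0$ but not in $C_u$. Hence $C_0>C_u$.

Let $Z_T'$ be the value of $Z_T$ after swapping $w_{0v}$ and $w_{uv}$, so that $Z_T'-Z_T=(w_{uv}-w_{0v})(C_0-C_u)$. The swap preserves the distribution of the weights. Therefore
$$2\big(a(t')-a(t)\big)=\mathbb E\left[\phi_0(w_{uv}-w_{0v})\Big(\frac1{Z_T}-\frac1{Z_T'}\Big)\right]
=\mathbb E\left[\frac{\phi_0(w_{uv}-w_{0v})^2(C_0-C_u)}{Z_TZ_T'}\right].$$
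This is non-negative, and positive unless the weights are flat.

By (1), $kn\,P_{k+1}\le(n-k)P_k$, which is $P_{k+1}/N_{k+1}\le P_k/N_k$. It follows that $1=\sum_kP_k\le P_1e_n$, with equality exactly for flat weights. ∎

In particular, the average fraction of rejected first runs is below $1-1/e\approx63\%$ for all exchangeable weights. This also corrects the figure $2/e$ given for uniform spanning trees in the Limitations section of Stanojević (2022).

### 5.2 An Upper Bound on the Expected Number of Runs

For i.i.d. weights with mean $m<\infty$, and for $z>0$, define
$$m_z=\mathbb E\frac{w}{1+zw},\quad \Phi(z)=\mathbb E\frac1{1+zw},\quad H(z)=\mathbb E\frac{zw}{(1+zw)^2},\quad \eta_z=\inf_{z'\ge z}\frac{H(z')}{\Phi(z')}.$$

**Theorem 4.** *For i.i.d. weights with finite mean $m$, and any $z>0$ with $\eta_z>2/n$,*
$$\mathbb E[R]\le\left(1+\frac{m}{m_z\,(n-2/\eta_z)}\right)^{n-1}.$$

*Proof.* For every $z'>0$,
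$$m_{z'}+\frac{m_z}{\eta_z}H(z')\ge m_z\Phi(z').\tag{6}$$
The first term suffices when $z'\le z$, and the second when $z'\ge z$.

Fix $\delta>0$. Put $Y=Z_D+\delta$ and $a(t)=\mathbb E[\phi(t)/Y]$, which is finite. Take $t\in T_{k+1}$ and a top word $v$, and let $U$ be the set of words outside its component. Condition on all columns except that of $v$, and write $\mathbb E'$ for the conditional expectation. Then $Y=\delta+\sum_hD_hw_{hv}$ for some constants $D_h>0$.

For $u\in U$, write $Y=Y'(1+z'w_{uv})$, where $Y'$ and $z'=D_u/Y'$ do not depend on $w_{uv}$. Divide (6) by $Y'$ and take expectations:
$$\mathbb E'\frac{w_{uv}}Y+\frac{m_z}{\eta_z}\,\mathbb E'\frac{D_uw_{uv}}{Y^2}\ge m_z\,\mathbb E'\frac1Y .$$
Sum over $u\in U$ and use $\sum_uD_uw_{uv}\le Y$. Since $1/Y$ decreases in $w_{0v}$, we also have $\mathbb E'[w_{0v}/Y]\le m\,\mathbb E'[1/Y]$. Together these give
$$\sum_{u\in U}\mathbb E'\frac{w_{uv}}Y\ \ge\ \frac{m_z}m\Big(|U|-\frac1{\eta_z}\Big)\,\mathbb E'\frac{w_{0v}}Y,$$
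which holds trivially if the bracket is negative.

Multiply by the weight of the other edges of $t$, take expectations, and sum over the $k+1\le2k$ top words. The sizes $|U|$ add up to $kn$, so
$$\sum_{t'\text{ graft of }t}a(t')\ge\frac{k}{r}\,a(t),\qquad\text{where } r=\frac m{m_z(n-2/\eta_z)}.$$
We have $\sum_{t\in T_1}a(t)\le1$. By (1) and induction, $\sum_{t\in T_{k+1}}a(t)\le\binom{n-1}kr^k$. Summing over $k$ and letting $\delta\to0$ proves the claim by monotone convergence. ∎

## 6 Examples

We now apply the bounds to particular distributions. The calculations are in Appendices A and B.

**Corollary 1.** *Let the weights be i.i.d. with a distribution that does not depend on $n$.*

*(a) Suppose $w$ has finite mean. Suppose also that either its density lies between two positive constants on some interval $(0,t_0)$, or $\ln w$ has a log-concave density. Then $\mathbb E[R]\to e$.*

*(b) If $\Pr(w>t)\ge ct^{-\alpha}$ for all large $t$, where $c>0$ and $0<\alpha<1$, then $\mathbb E[R]=\infty$ for all $n>1/(1-\alpha)$.*

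*(c) If $w=e^{-1/V}$ with $V$ uniform on $(0,1)$, then $\mathbb E[R]=\infty$ for all $n\ge2$.*

**Simulated distributions.** Part (a) covers uniform weights on $(0,1)$, exponential weights, and normal weights truncated at zero. It proves that the conclusion Stanojević drew from these families is asymptotically correct.

**Bounded weights.** The weights in part (c) lie in $(0,1)$. So no assumption on positive moments can bound the expected number of runs.

**Laplace scores.** For Laplace scores with scale $\sigma<1$, part (a) gives the limit $e$. For $\sigma>1$, part (b) gives $\mathbb E[R]=\infty$ once $n>\sigma/(\sigma-1)$. With scale 2, three words are enough.

**Gaussian scores.** These are a natural model for a parser that exponentiates the outputs of a randomly initialised network.

**Theorem 5.** *Let the scores be i.i.d. Gaussian with standard deviation $\sigma_n>0$.*

*(a) If $\sqrt{2\ln n}-\sigma_n\to\infty$, then $\mathbb E[R]\to e$.*

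*(b) If $\sigma_n=\beta\sqrt{2\ln n}$ for a fixed $\beta>1$, then*
$$\ln\mathbb E[R]=n^{\min\{1,(\beta-1)^2\}+o(1)}.$$

The value $\sqrt{2\ln n}$ is the critical point of the random energy model of Derrida (1981), applied to one column. Beyond it, a few entries carry most of the column's weight.

## 7 Conclusion

For positive i.i.d. weights, the estimate $(1+1/n)^{n-1}$ is exactly the best possible expected number of runs of WilsonReject. Its reciprocal is exactly the worst possible average acceptance probability. Whether the expected number of runs stays near the estimate depends on the tails and the scale of the scores, and for Gaussian and Laplace scores we have found the scale at which it stops doing so.

## Limitations

Our bounds count runs of Wilson's algorithm on the unmodified graph. They do not measure the cost of one run, and they do not apply to samplers that change the graph first, such as WilsonMarginal. The weights of trained parsers are not exchangeable, and shared parameters can correlate columns even at initialisation.

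As in the original analysis, $\mathbb E[R]$ is an average over graphs, and it can be dominated by rare ones. Theorem 3 implies that $R\le10$ with probability at least $0.29$ for all exchangeable weights. We do not determine the full distribution of $R$, or the behaviour at the critical Gaussian and Laplace scales.

## A Proof of Corollary 1

**(a)** It suffices to show that $\eta_z>0$ for every $z>0$. Theorem 4 then gives $\limsup_n\mathbb E[R]\le\exp(m/m_z)$, and $m_z\to m$ as $z\to0$. Theorem 1 gives the matching lower bound.

Suppose the density of $w$ lies in $[c,C]$ on $(0,t_0)$. Integrating gives
$$\Phi(z)\le\frac{C\ln(1+zt_0)}z+\frac1{zt_0},\qquad H(z)\ge\frac{c\,(\ln(1+zt_0)-1)}z .$$
So $\liminf_{z\to\infty}H(z)/\Phi(z)\ge c/C$. The ratio is continuous and positive, so $\eta_z>0$.

Suppose instead that $\ln w$ has a log-concave density $p$. Prékopa (1973) proved that integrating one variable out of a log-concave function leaves a log-concave function. Hence
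$$\Phi(e^y)=\int\frac{p(t)}{1+e^{y+t}}\,dt$$
is log-concave in $y$. The derivative of $-\ln\Phi(e^y)$ is $H(e^y)/\Phi(e^y)$, so this ratio is non-decreasing. Therefore
$$\eta_z=H(z)/\Phi(z)\ge H(z)>0.\tag{7}$$

**(b)** Fix $n$, and choose $K$ such that a sum of $n-1$ weights is at most $K$ with probability at least $1/2$. For large $y$,
$$\mu_y\ge y\Pr(\rho_1\ge y)\ge\tfrac c2K^{-\alpha}y^{1-\alpha}.$$
Theorem 2 bounds $\mathbb E[R]$ below by a positive constant times $y^{n(1-\alpha)-1}$. Let $y\to\infty$.

**(c)** Here $\Pr(w\le t)=1/\ln(1/t)$ for $t\le1/e$. We have $\rho_1\ge y$ whenever the ROOT entry is at least $e^{-2}$ and the other entries are at most $e^{-2}/(ny)$. Hence
$$\mu_y\ge\tfrac y2\,(2+\ln(ny))^{-(n-1)}.$$
For fixed $n$ and $y\to\infty$, Theorem 2 gives $\mathbb E[R]\ge y^{n-1-o(1)}\to\infty$. ∎

## B Proof of Theorem 5

Write $\sigma=\sigma_n$ and $\tau=\sqrt{2\ln n}$. After rescaling, $w=e^{\sigma\xi}$ with $\xi$ standard normal, and $m=e^{\sigma^2/2}$. The scores have a log-concave density, so (7) applies. Completing the square gives, for every function $F\ge0$,
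$$\mathbb E[wF(w)]=m\,\mathbb E[F(e^{\sigma^2}w)].\tag{8}$$

**(a)** Fix $0<\varepsilon<1/2$ and take $z=1/(\varepsilon nm)$. For every fixed $\xi$,
$$ze^{\sigma^2}w=\frac1\varepsilon\exp\Big(\sigma\xi-\frac{\tau^2-\sigma^2}2\Big)\le\frac1\varepsilon\exp\Big((\tau+\sigma)\Big(|\xi|-\frac{\tau-\sigma}2\Big)\Big)\to0 .$$
By (8) and dominated convergence, $m_z/m\to1$ and $H(z)/(zm)\to1$. By (7), $2/\eta_z\le(2\varepsilon+o(1))n$. Theorem 4 gives $\limsup_n\mathbb E[R]\le\exp(1/(1-2\varepsilon))$. Let $\varepsilon\to0$ and combine with Theorem 1.

**(b), upper bound.** Here $m=n^{\beta^2}$. Take $z=e^{-\sigma(\tau-1)}$. If $\xi\in[\tau-1,\tau-1+1/\sigma]$, then $zw\in[1,e]$ and $zw/(1+zw)^2\ge1/6$. For large $n$ this interval lies inside $[0,\tau-1/2]$, so
$$H(z)\ge\frac{e^{-(\tau-1/2)^2/2}}{6\sqrt{2\pi}\,\sigma}=\frac{e^{\tau/2-1/8}}{6\sqrt{2\pi}\,\sigma\,n}\ge\frac4n .$$
Thus $n-2/\eta_z\ge n/2$ and $m_z\ge H(z)/z\ge4/(nz)$. Theorem 4 gives
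$$\ln\mathbb E[R]\le n\ln(1+mz/2),\qquad\text{where } mz=n^{\beta^2-2\beta}e^{\sigma}=n^{\beta^2-2\beta+o(1)}.$$

**(b), lower bound.** Let $W=\sum_{u\ge2}w_{u1}$. Since $1/\beta<1$,
$$\mathbb E[W^{1/\beta}]\le n\,\mathbb E[w^{1/\beta}]=n^2 .$$
By Markov's inequality, $\Pr(W>(4n^2)^\beta)\le1/4$. Also $\Pr(W<1)\le2^{1-n}\le1/4$ for $n\ge3$. So $1\le W\le(4n^2)^\beta$ with probability at least $1/2$, independently of $w_{01}$.

Take $y=e^{\sigma^2}=n^{2\beta^2}$. By (8), $\mathbb E[w\,\mathbf 1(w\le y)]=m/2$. When $w_{01}\le y$ and $W\ge1$ we have $\rho_1=w_{01}/W\le y$. Therefore
$$\mu_y\ge\frac{m}{4\,(4n^2)^\beta}=4^{-\beta-1}n^{\beta^2-2\beta}.$$
Theorem 2 gives $\ln\mathbb E[R]\ge n\ln(1+\mu_y/2)-O(\ln n)$.

For $1<\beta<2$, both bounds are $n^{(\beta-1)^2+o(1)}$. For $\beta\ge2$, both are $n^{1+o(1)}$. ∎
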